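# Causal Network Estimation from Saturated Point Process Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that event counts are recorded for $T$ periods at $M$ nodes of a much larger network. A dependence between two recorded nodes may reflect a connection, or only a common input from unrecorded nodes. This paper shows that *saturation*, which Mark, Raskutti and Willett used to stabilize self-exciting point processes, also separates these two explanations. Events above the clipping threshold have no effect on the network, but they still carry information about the hidden input. Assuming only that the recorded rates lie in a fixed positive interval, we (1) estimate the connection between any two recorded nodes from their two count sequences, whatever the number and wiring of the hidden nodes; (2) show that the minimax error is $\exp\{-(\log\rho+o(1))\log n/\log\log n\}$, where $n=T/\log M$ and $\rho$ is explicit; and (3) attain the parametric rate $n^{-1/2}$, with the same estimator, when recorded nodes have bounded in-degree. Without saturation the minimax error is at least $c/\log n$. Saturation therefore reduces the required recording length from exponential to nearly polynomial in the inverse accuracy. We also show that passive recordings determine the outcome of every experiment that drives recorded nodes to saturation.

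## 1 Introduction

Most networks are observed only in part. An electrode array records a small fraction of the neurons in a circuit. A collection of news sites reacts to sources outside the collection. Crime counts in different neighborhoods respond to shared conditions that appear in no data set. In each case, activity at one node can predict activity at another without influencing it.

Mark, Raskutti and Willett [1] model such data by a log-linear self-exciting point process (SEPP) in which each past count is clipped at a threshold $\tilde U$. They bound the error of a regularized maximum likelihood estimate of the influence network. Their guarantees require every node to be recorded. With hidden nodes the likelihood is misspecified, and a longer recording does not remove the resulting bias.

In [1], clipping buys stability at the price of a worse error bound. We show that it has a second use. If node $j$ produces $\tilde U+3$ events instead of $\tilde U$, the rest of the network cannot tell the difference. Any difference in the later activity of node $i$ must then be due to whatever set the rate of $j$. The counts above the threshold thus measure confounding alone, and the Poisson law lets us extrapolate that measurement to the counts below the threshold. The question we answer is how long a recording this takes, in terms of the accuracy, the number of recorded nodes, and the type of saturation.

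### 1.1 Relationship to Prior Work

The learning bounds for high-dimensional count and binary autoregressions in [1, 2, 3] assume that no node is hidden.

Several works allow hidden nodes in other models. Nykamp [4] uses the nonlinearity of a neuron model to distinguish connections from common input, within a weak-coupling expansion. For linear Hawkes processes, Wang and Shojaie [5] obtain a bound with a confounding term, which is small when the hidden input is spread thinly over many nodes. Jin and Huang [6] prove identifiability as the bin width shrinks, under graphical and faithfulness conditions. Mossel and Sridhar [7] recover bounded-degree excitatory graphs in continuous time, also when only some nodes are observed. We work with counts in fixed periods and with interactions of either sign, and we allow dense and strong hidden input.

Methodologically, the closest work is that of Eckles, Ignatiadis, Wager and Wu [8] on regression discontinuity designs. They weight observations on the two sides of a cutoff so as to balance a latent variable, with Gaussian and binomial noise as their main examples. Our identity (2.2) is a balancing identity of this kind. The counts above the threshold also act as a negative control in the sense of [9].

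Our use of Chebyshev polynomials and moment matching follows Wu and Yang [10]. Quadratic forms in scaled Poisson frequencies appear in species estimation [11]. The gain from a rough pilot estimate parallels higher-order orthogonality, and our unsaturated lower bound parallels the Gaussian barrier to it [12, 13]. The hidden circuits in our lower bound use von Neumann's multiplexing [14].

### 1.2 Main Contributions

- We give a general error bound (Theorem 3.1) for an estimator that needs one small linear system per node and one matrix product. It requires no sparsity, stationarity, mixing or restricted eigenvalue condition.
- We determine the minimax error under arbitrary hidden networks, including the constant in its exponent (Theorems 4.2 and 5.1).
- We show that the same estimator adapts to sparse networks, where hidden nodes cost only a constant factor (Theorem 4.3).
- We show that saturation is responsible for these rates. Without it, exponentially long recordings are necessary (Theorem 5.2). Common smooth saturation functions also give nearly polynomial lengths (Proposition 2).
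- We show that passive data determine the response of the recorded nodes to stimulation at all lags (Proposition 1).

### 1.3 Notation

We write $\mathrm{poi}(k;\lambda)=e^{-\lambda}\lambda^k/k!$. For a sequence $\mu=(\mu_k)_{k\ge0}$ and a polynomial $Q(x)=\sum_kq_kx^k$, we put $\mu[Q]=\sum_kq_k\mu_k$. For an interval $J=[\alpha,\beta]$ with $0<\alpha<\beta$, let
$$\rho_J=\frac{\sqrt\beta+\sqrt\alpha}{\sqrt\beta-\sqrt\alpha}.$$
Throughout, $I=[R_{\min},R_{\max}]$ is a fixed interval of this kind, $\rho=\rho_I$, and $W=\log(R_{\max}/R_{\min})$. Unless stated otherwise, the constants $c,C$ and all $o(1)$ terms depend only on $I$ and the clipping threshold.

## 2 Model Formulation

The network has $N$ nodes. The first $M$ are recorded, and $N$ is unknown. Given the past of all $N$ nodes, the counts in the next period are independent, with
$$X_{t+1,m}\sim\mathrm{Poisson}(\lambda_{t+1,m}),\qquad
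\log\lambda_{t+1,m}=\nu_m+\sum_{s\le t}\sum_{m'=1}^Nh_{m,m'}[t-s]\,f(X_{s,m'}).\tag{2.1}$$
The process starts from an empty history at an arbitrary time $t_0\le1$, and recording starts at time $1$.

We assume that the rates of the recorded nodes lie in $I$. As in [1], this follows from bounds on their offsets and their total incoming weights. We assume nothing about the parameters of the hidden nodes.

Our target is the matrix $A^*$ with entries
$$a_{ij}=h_{i,j}[0],\qquad 1\le i,j\le M.$$
In the AR(1) and ARMA(1,1) models of [1], where $h_{i,j}[t]=a_{ij}\alpha^t$, this is the entire network among the recorded nodes. In an AR($p$) model it is the first-lag matrix. Longer lags are discussed in Section 6.

### 2.1 Saturation

We take $f(k)=\min(k,\tilde U)$ with $\tilde U\ge1$, and set $K=\lceil\tilde U\rceil$. Thus $f$ is constant on $\{K,K+1,\dots\}$.

To see how this helps, let $X\sim\mathrm{Poisson}(\lambda)$ with $\lambda$ unobserved. Let $Y$ be a response with conditional mean $y(k)$ given $X=k$, where $y(k)=y(K)$ for $k\ge K$. Put
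$$\xi_k=k!\,\mathbb E[Y\mathbb I_{\{X=k\}}]=e^{-\lambda}\lambda^ky(k).$$
If $P$ is a polynomial with $P(x)=1+O(x^K)$, then $1-P^2$ contains only powers $x^k$ with $k\ge K$. Hence
$$\xi[1-P^2]=e^{-\lambda}y(K)\big(1-P(\lambda)^2\big),\qquad\text{while}\qquad \xi_0=e^{-\lambda}y(0).\tag{2.2}$$
If $P$ is small at every value that $\lambda$ takes, the two expressions give the saturated response $y(K)$ and the silent response $y(0)$ almost the same weight. This remains true after averaging over any joint law of $\lambda$ and $y(\cdot)$.

### 2.2 Regularized optimization formulation

Fix a lag $\ell\ge1$ and a confidence parameter $\delta\in(0,1/2]$. To estimate $A^*$ we take $\ell=1$. We observe periods $1,\dots,T+\ell$ and put
$$n=\frac{T}{\ell\log(M/\delta)},\qquad \tau=n^{-1/2}.$$

The estimator may use a *pilot* $\psi_{t,j}\ge\psi_0:=\min(1,R_{\min})$. This is any guess of $\lambda_{t,j}$ computed from the data before time $t$. The default is $\psi_{t,j}=1$.

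For a source $j$ and a target $i$, define
$$\hat\mu_k=\frac{k!}{T}\sum_{t=1}^T\psi_{t,j}^{-k}\,\mathbb I_{\{X_{t,j}=k\}},\qquad
\hat\xi_k=\frac{k!}{T}\sum_{t=1}^T\psi_{t,j}^{-k}\,\mathbb I_{\{X_{t,j}=k\}}X_{t+\ell,i}.$$
Large counts are rare, so high powers must be penalized. For $P(x)=\sum_rp_rx^r$, let
$$\|P\|_n^2=\sum_{r\ge0}B^{r+1}\big(r!\,\tau+(r!)^2\tau^2\big)p_r^2,$$
where $B$ depends only on $I$ and is specified in Section A.1. Let $\mathcal P$ be the set of polynomials $1+\sum_{K\le r\le\log n}p_rx^r$. For each source we solve
$$\hat P_j=\mathop{\rm arg\,min}_{P\in\mathcal P}\ \hat\mu[P^2]+2\|P\|_n^2,\tag{2.3}$$
and we write $\hat\Lambda_j$ for the objective at $\hat P_j$. If there is no unique minimizer, we take $\hat P_j=1$.

Let $c_0=R_{\min}e^{-R_{\max}}$, and let $\Pi$ be the projection onto $[c_0,R_{\max}]$. The estimator is
$$\hat\theta_{ij}=\log\frac{\Pi\big(\hat\xi[1-\hat P_j^2]\big)}{\Pi(\hat\xi_0)},\qquad\text{and}\qquad \hat a_{ij}=\hat\theta_{ij}/\tilde U\ \text{ when }\ell=1.\tag{2.4}$$
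Problem (2.3) is quadratic in at most $\log n$ unknowns and does not involve the target. Once it is solved for each source, all $M^2$ estimates take $O(M^2T)$ operations.

## 3 Statistical learning bounds

### 3.1 Assumptions

The general bound uses only two features of (2.1).

**Assumption 1 (Conditionally Poisson Counts).** There is a filtration $(\mathcal G_t)$ such that the recorded counts at time $t$ are $\mathcal G_{t+1}$-measurable. Given $\mathcal G_t$, each recorded count $X_{t,m}$ is Poisson with a rate $\lambda_{t,m}\in I$.

The filtration may contain unobserved variables of any kind. It can therefore account for external stimuli, drifting baselines, and overdispersion caused by random gains.

**Assumption 2 (Saturated Response).** For all recorded $i,j$ and all $t$, the conditional mean
$$y_t(k)=\mathbb E[X_{t+\ell,i}\mid\mathcal G_t,\,X_{t,j}=k]$$
satisfies $y_t(k)=y_t(K)$ for every $k\ge K$.

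Neither assumption involves a link function or additivity of the inputs. The quantity that we estimate is
$$\theta_{ij}=\log\frac{\sum_{t=1}^Te^{-\lambda_{t,j}}\,y_t(K)}{\sum_{t=1}^Te^{-\lambda_{t,j}}\,y_t(0)}.\tag{3.1}$$
It compares the response of $i$ to a saturated and to a silent source, with the hidden past held fixed.

### 3.2 General result

Put $x_{t,j}=\lambda_{t,j}/\psi_{t,j}$ and
$$\Lambda_j=\min_{P\in\mathcal P}\Big\{\frac1T\sum_{t=1}^Te^{-\lambda_{t,j}}P(x_{t,j})^2+\|P\|_n^2\Big\}.$$

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold, and let $C_0=(R_{\max}+3)/c_0$. With probability at least $1-\delta$,*
$$|\hat\theta_{ij}-\theta_{ij}|\le C_0\hat\Lambda_j\le3C_0\Lambda_j\qquad\text{for all }1\le i,j\le M.$$

The first bound is computed from the data, so it gives simultaneous confidence intervals. The second reduces the statistical problem to one of approximation: how small can a polynomial be on the rates of the source, if it equals $1+O(x^K)$ at the origin?

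## 4 Examples

In this section $\ell=1$. We first verify the assumptions, and then bound $\Lambda_j$ in three settings.

**Lemma 4.1.** *The process (2.1) satisfies Assumptions 1 and 2 for every lag. For $\ell=1$ we have $\theta_{ij}=\tilde Ua_{ij}$.*

**Example 1: Arbitrary hidden network.** Here we know only that the rate of the source lies in $I$.

**Theorem 4.2 (Learning rate for arbitrary networks).** *Let the data follow (2.1), and use the default pilot. As $n\to\infty$, with probability at least $1-\delta$,*
$$\max_{i,j\le M}|\hat a_{ij}-a_{ij}|\le\exp\Big\{-(\log\rho+o(1))\frac{\log n}{\log\log n}\Big\}.$$

Equivalently, accuracy $\varepsilon$ is reached with
$$T=(1/\varepsilon)^{(1+o(1))\log\log(1/\varepsilon)/\log\rho}\,\log(M/\delta)\tag{4.1}$$
periods. In particular, if the nonzero weights are bounded away from zero, thresholding recovers the signed directed graph from $O(\log M)$ periods.

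**Example 2: Sparse networks.** If a node has few inputs, its rate takes few values, and a polynomial of fixed degree vanishes on all of them. The estimator does not need to know these values or their number.

**Theorem 4.3 (Learning rate for sparse networks).** *Let the data follow (2.1), and use the default pilot. With probability at least $1-\delta$, the following holds for every recorded $j$ with at most $d$ nonzero incoming coefficients $h_{j,m}[s]$, counting all nodes and lags:*
$$\max_{i\le M}|\hat a_{ij}-a_{ij}|\le C_d\sqrt{\frac{\log(M/\delta)}{T}}.$$
*Suppose that every recorded node has this property and that $A^*$ has $s$ nonzero entries. Setting to zero the estimates of magnitude at most $C_d\tau$ then gives*
$$\|\hat A-A^*\|_F^2\le4C_d^2\,\frac{s\log(M/\delta)}{T}.$$

For comparison, the bound in [1] for a fully recorded sparse network is of order $s\log^6(MT)/T$. That bound does not restrict the in-degree, whereas $C_d$ grows very quickly with $d$. Our first statement restricts only the source, so the target may have any number of hidden parents.

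**Example 3: Weak hidden input.** A pilot, such as the estimator of [1] fitted to earlier data, can explain part of the variation in the rate. Only the unexplained part enters the exponent.

**Theorem 4.4 (Learning rates with a pilot).** *Let the data follow (2.1). On the event of Theorem 3.1:*

*(a) If $|\log x_{t,j}|\le w$ for all $t$ and a fixed $w>0$, then the bound of Theorem 4.2 holds for column $j$ with $\coth(w/2)$ in place of $\rho$. The $o(1)$ term then also depends on $w$.*

*(b) If $T^{-1}\sum_t|x_{t,j}-1|^{2L}\le\tau$ for a fixed integer $L\ge1$, then $\max_i|\hat a_{ij}-a_{ij}|\le C_L\tau$.*

By part (b), a pilot with uniform relative error $n^{-\gamma}$ gives the parametric rate, however small $\gamma>0$ is.

## 5 Lower bounds

For a class of processes, let $\varepsilon^*(M,T)$ be the infimum of all $\varepsilon$ for which some estimator satisfies
$$\mathbb P\Big(\max_{i,j\le M}|\hat a_{ij}-a_{ij}|\le\varepsilon\Big)\ge0.9$$
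throughout the class. In this section $M\ge2$, $\ell=1$ and $n=T/\log M$.

**Theorem 5.1 (Minimax rate).** *For the class of all networks (2.1) with recorded rates in $I$, as $n\to\infty$,*
$$\varepsilon^*(M,T)=\exp\Big\{-(\log\rho+o(1))\frac{\log n}{\log\log n}\Big\}.$$
*Moreover, for every $\gamma>0$ the lower bound holds with $\log\rho+\gamma$ in place of $\log\rho$ on a smaller class. This class consists of AR(1) networks whose offsets and row $\ell_1$ norms, hidden nodes included, are bounded by a constant depending only on $\gamma$, $I$ and $\tilde U$.*

So the length (4.1) is optimal, and no polynomial in $1/\varepsilon$ suffices. The latter remains true when the whole network satisfies the boundedness conditions of [1].

**Proof Overview**

- We construct a pair of nodes joined by an edge of size $\rho^{-L(1+o(1))}$, and a pair with common input but no edge. Their count distributions are proportional on $\{0,\dots,L\}^2$.
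- Telling the pairs apart requires a count larger than $L$, which takes about $L!$ periods.
- Large groups of hidden nodes with bounded total weights can generate the required inputs.

We now remove saturation while keeping the hidden input bounded.

**Theorem 5.2 (No saturation).** *Consider the class of processes*
$$\log\lambda_{t+1,i}=\log\eta_{t,i}+\sum_{j\le M}a_{ij}X_{t,j},$$
*where $\eta$ is an unobserved exogenous process with values in $I^M$. Even if every row of $A^*$ has at most one nonzero entry and that entry lies in $[-1,0]$, we have $\varepsilon^*(M,T)\ge c/\log n$ for all large $n$.*

Accuracy $\varepsilon$ then requires $T\ge e^{c/\varepsilon}\log M$, which should be compared with (4.1).

## 6 Connections to Stimulation Experiments

An experimenter can remove confounding by stimulating nodes. Let $S$ be a finite set of pairs $(t,j)$ with $j$ recorded and $t\geq1$. Write $\mathbb E^S$ for expectation under (2.1) when every count in $S$ is forced to equal $K$. For $P(x)=1+\sum_{r\ge K}p_rx^r$, define the weight
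$$g_P(k)=-\sum_{r\ge K}p_r\,k(k-1)\cdots(k-r+1).$$

**Proposition 1.** *Let $Y$ be a function of finitely many recorded counts outside $S$, with $|Y|\le1$. Then*
$$\Big|\mathbb E\Big[Y\prod_{(t,j)\in S}g_P(X_{t,j})\Big]-\mathbb E^S[Y]\Big|\le\big(1+\sup_I|P|\big)^{|S|}-1.$$
*There are such polynomials of degree less than $L+K$ with $\sup_I|P|\le CL^{K-1}\rho^{-L}$. Hence the passive law of the recorded counts determines their law under every stimulation pattern $S$.*

Theorem 3.1 is a finite-sample counterpart for one stimulated node. At lag $\ell$, $e^{\theta_{ij}}$ is the factor by which the expected count of $i$ would change if $j$ were driven to saturation in a period in which it is silent.

For $\ell\ge2$ this effect includes paths through hidden nodes. Such paths cannot in general be separated from direct connections. For example, let $\tilde U=1$. A hidden node with log-rate $G(f(X_{t,j})-\tfrac12)$ copies $f(X_{t,j})$ with an error probability that vanishes as $G\to\infty$. It can therefore imitate a direct connection at lag two on any finite record.

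## 7 Conclusion

In a saturated SEPP, the connection between two recorded nodes can be learned without recording any other node. The optimal recording length is logarithmic in the number of recorded nodes and slightly more than polynomial in the inverse accuracy. For bounded in-degree it is quadratic in the inverse accuracy, and without saturation it is at least exponential.

The results rely on conditionally Poisson counts. Their constants grow quickly with the threshold, because the method needs counts that exceed it. We have not tested the estimator numerically, and for smooth saturation functions we do not know the optimal rate.

## A Proofs

### A.1 Proof of Theorem 3.1

For a source $j$ and a target $i$, define
$$\mu_k=\frac1T\sum_{t=1}^Te^{-\lambda_{t,j}}x_{t,j}^k,\qquad
\xi_k=\frac1T\sum_{t=1}^Te^{-\lambda_{t,j}}x_{t,j}^k\,y_t(k).$$
Each $y_t(k)$ is a conditional expectation of $\lambda_{t+\ell,i}$, so it lies in $I$. We begin with a supporting lemma.

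**Lemma A.1.** *Under Assumption 1 there is a constant $B_0\ge1$, depending only on $I$, such that with probability at least $1-\delta$,*
$$\max\big(|\hat\mu_k-\mu_k|,\,|\hat\xi_k-\xi_k|\big)\le\epsilon_k:=B_0^{k+1}\big(\sqrt{k!}\,\tau+k!\,\tau^2\big)\qquad\text{for all }i,j,k.$$

*Proof.* Fix $i,j,k$. Let $Y_t$ be either $1$ or $X_{t+\ell,i}$, and put
$$Z_t=(\psi_0/\psi_{t,j})^k\,\mathbb I_{\{X_{t,j}=k\}}Y_t,\qquad D=\sum_{t=1}^T\big(Z_t-\mathbb E[Z_t\mid\mathcal G_t]\big).$$
The deviation to be bounded is $k!\,\psi_0^{-k}|D|/T$.

We have $x^q\le q!\,e^x$ for $x\ge0$, and $\mathbb E[e^{X_{t+\ell,i}}\mid\mathcal G_{t+\ell}]\le e^{2R_{\max}}$. So for either choice of $Y_t$,
$$\mathbb E[Z_t^q\mid\mathcal G_t]\le q!\,v,\qquad v:=e^{2R_{\max}}R_{\max}^k/k!.$$
Expanding the exponential gives, for $|u|\le1/2$,
$$\mathbb E[e^{uZ_t}\mid\mathcal G_t]\le\exp\big(u\,\mathbb E[Z_t\mid\mathcal G_t]+2vu^2\big).$$
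Since $Z_t$ is $\mathcal G_{t+\ell+1}$-measurable, this bound can be iterated along each residue class of $t$ modulo $\ell+1$. Hölder's inequality over the $\ell+1$ classes then gives
$$\mathbb Ee^{uD}\le e^{Vu^2}\quad\text{for }|u|\le\frac1{2(\ell+1)},\qquad V:=2v(\ell+1)T.$$
Markov's inequality with $|u|=\min\{\sqrt{z/V},\,1/(2\ell+2)\}$ yields
$$\mathbb P\big(|D|>2\sqrt{Vz}+2(\ell+1)z\big)\le2e^{-z}.$$

Take $z=k+\log(8M^2/\delta)$. There are at most $2M^2$ sums for each $k$, so the total failure probability is at most $\frac\delta2\sum_ke^{-k}\le\delta$. Also $(\ell+1)z/T\le C(k+1)\tau^2$. The deviation is therefore at most
$$C\psi_0^{-k}\Big(\sqrt{(k+1)R_{\max}^k\,k!}\;\tau+(k+1)\,k!\,\tau^2\Big),$$
which is at most $\epsilon_k$ for a suitable $B_0$. ∎

We now prove the theorem with $B=8B_0^2$, working on the event of Lemma A.1.

Let $w_r=(4B_0^2)^{r+1}(r!\,\tau+(r!)^2\tau^2)$. The bound $(r+s)!\le2^{r+s}r!\,s!$ and the Cauchy–Schwarz inequality give $\epsilon_{r+s}\le\sqrt{w_rw_s}$. Hence, for every polynomial $P$,
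$$\max\big(|(\hat\mu-\mu)[P^2]|,\,|(\hat\xi-\xi)[P^2]|\big)\le\Big(\sum_r|p_r|\sqrt{w_r}\Big)^2\le\sum_r2^{r+1}w_rp_r^2=\|P\|_n^2.\tag{A.1}$$
It follows that
$$\mu[P^2]+\|P\|_n^2\ \le\ \hat\mu[P^2]+2\|P\|_n^2\ \le\ \mu[P^2]+3\|P\|_n^2.$$
Since $\mu[P^2]\ge0$, the objective in (2.3) is a positive definite quadratic form. It has a unique minimizer $\hat P$ on the affine space $\mathcal P$, and
$$\mu[\hat P^2]+\|\hat P\|_n^2\le\hat\Lambda_j\le3\Lambda_j.\tag{A.2}$$

Put $\bar\xi=T^{-1}\sum_te^{-\lambda_{t,j}}y_t(K)$, so that $\theta_{ij}=\log(\bar\xi/\xi_0)$. The polynomial $1-\hat P^2$ contains only powers of order at least $K$. By Assumption 2,
$$\xi[1-\hat P^2]=\bar\xi-\frac1T\sum_te^{-\lambda_{t,j}}\hat P(x_{t,j})^2\,y_t(K).$$
The subtracted term lies between $0$ and $R_{\max}\,\mu[\hat P^2]$. Apply (A.1) to the polynomials $1$ and $\hat P$, and use $\|1\|_n\le\|\hat P\|_n$ and (A.2). This gives
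$$\big|\hat\xi[1-\hat P^2]-\bar\xi\big|\le(R_{\max}+2)\hat\Lambda_j,\qquad|\hat\xi_0-\xi_0|\le\hat\Lambda_j.$$
Both $\bar\xi$ and $\xi_0$ lie in $[c_0,R_{\max}]$, so projection does not increase these errors. The logarithm is $c_0^{-1}$-Lipschitz on that interval, which finishes the proof. ∎

### A.2 Proof of Lemma 4.1

Let $\mathcal G_t$ be generated by the counts of all $N$ nodes before time $t$. Assumption 1 then holds by definition.

Given $\mathcal G_t$, the count $X_{t,j}$ is independent of the other counts at time $t$, and it enters later rates only through $f(X_{t,j})$. This gives Assumption 2.

Finally, $\lambda_{t+1,i}=e^{a_{ij}f(X_{t,j})}H_t$, where $H_t$ is a function of the past and of the other counts at time $t$. For $\ell=1$ we obtain $y_t(k)=e^{a_{ij}f(k)}\,\mathbb E[H_t\mid\mathcal G_t]$. Hence $y_t(K)=e^{a_{ij}\tilde U}y_t(0)$ for every $t$. ∎

### A.3 Proof of Theorems 4.2–4.4

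By Theorem 3.1 and Lemma 4.1, it suffices to exhibit a suitable polynomial in each case.

**Theorem 4.2.** Let $\mathsf T_L$ be the Chebyshev polynomial of the interval $I$ (Theorem A.4). Write
$$Q(x)=\mathsf T_L(x)/\mathsf T_L(0)=\prod_{r=1}^L(1-x/z_r),\qquad z_r\in I.$$
Then $\sup_I|Q|\le2\rho^{-L}$.

Let $E$ be the Taylor polynomial of degree $K-1$ of $1/Q$ at $0$. Its $k$th coefficient lies in $[0,(L/R_{\min})^k]$. The product $P=QE$ satisfies $P(x)=1+O(x^K)$ and
$$\deg P<L+K,\qquad\sup_I|P|\le CL^{K-1}\rho^{-L},\qquad\sum_r|p_r|\le C^L.\tag{A.3}$$

Fix $\gamma\in(0,1/2)$ and take $L=\lfloor(\frac12-\gamma)\log n/\log\log n\rfloor$. Then $P\in\mathcal P$ for large $n$. Moreover, $C^L=n^{o(1)}$ and $(L+K)!\le n^{1/2-\gamma+o(1)}$, so $\|P\|_n^2\le n^{-\gamma+o(1)}$. Therefore
$$\Lambda_j\le CL^{2K-2}\rho^{-2L}+n^{-\gamma+o(1)}=\exp\Big\{-(1-2\gamma+o(1))\log\rho\,\frac{\log n}{\log\log n}\Big\}.$$
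Since $\gamma$ is arbitrary, the theorem follows.

**Theorem 4.3.** The error is always bounded by a constant, so we may assume that $n$ exceeds a constant depending on $d$. The function $f$ takes $K+1$ values. The rates $\lambda_{t,j}$ therefore lie in a set $\mathcal V\subset I$ with at most $(K+1)^d$ elements. Take
$$P(x)=\prod_{v\in\mathcal V}\big(1-(x/v)^K\big).$$
This polynomial belongs to $\mathcal P$ and vanishes on $\mathcal V$. Its degree and coefficients are bounded in terms of $d$, $K$ and $I$. Hence $\Lambda_j\le\|P\|_n^2\le C_d'\tau$, which proves the first claim.

After thresholding, the zero entries of $A^*$ are estimated exactly, and each nonzero entry has error at most $2C_d\tau$. This proves the second claim.

**Theorem 4.4.** For (a), repeat the proof of Theorem 4.2 on $J=[e^{-w},e^w]$, for which $\rho_J=\coth(w/2)$.

For (b), we may again assume that $n$ is large. Take $P(x)=(1-x^K)^L$. Since $0\le x_{t,j}\le R_{\max}/\psi_0$, we have $P(x_{t,j})^2\le C_L|x_{t,j}-1|^{2L}$. Also $\|P\|_n^2\le C_L\tau$. ∎

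### A.4 Proof of Theorem 5.1

The upper bound is Theorem 4.2 with $\delta=0.1$, since $\log(10M)$ and $\log M$ differ by a bounded factor. The lower bound needs two lemmas.

Given a law $\pi$ on $(0,\infty)^2$ and a weight $a$, define the *pair process* $(\pi,a)$ as follows. The vectors $(\lambda_t,\eta_t)$ are i.i.d. with law $\pi$, and
$$X_{t,j}\sim\mathrm{Poisson}(\lambda_t),\qquad X_{t+1,i}\sim\mathrm{Poisson}\big(\eta_te^{af(X_{t,j})}\big).$$
The vectors $(X_{t,j},X_{t+1,i})$ are then i.i.d. We denote their law by $\mathsf P_{\pi,a}$.

**Lemma A.2.** *Let $J=[\alpha,\beta]\subset(0,\infty)$ and $L\ge K$. Put $a=cL^{-K-3}\rho_J^{-L}$, where $c>0$ is small enough in terms of $J$ and $\tilde U$. There are finitely supported laws $\pi_0,\pi_1$ on $J^2$ such that*
$$\mathrm{TV}(\mathsf P_{\pi_0,0},\mathsf P_{\pi_1,a})\le2\beta^{L+1}/(L+1)!.$$

*Proof.* Constants in this proof depend on $J$ and $\tilde U$.

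*Interpolation.* Choose $z_0,\dots,z_L\in J$ to maximize $\prod_{r<s}|z_r-z_s|$. Let $\varphi_r(x)=\sum_kc_{r,k}x^k$ be the Lagrange polynomials of these points. Maximality implies $|\varphi_r|\le1$ on $J$. By Theorem A.4, $|\varphi_r'|\le CL^2$ on $J$ and $|\varphi_r(0)|\le\rho_J^L$. Since $\varphi_r(x)=\varphi_r(0)\prod_{s\ne r}(1-x/z_s)$, we obtain
$$|c_{r,k}|\le\rho_J^L(L/\alpha)^k.$$
Put $\sigma_k(r)=k!\,e^{z_r}c_{r,k}$. For $l\le L$ we have $\sum_rz_r^l\varphi_r(x)=x^l$. Hence, for $k,l\le L$,
$$\mathrm{poi}(l;x)=\sum_re^{z_r-x}\varphi_r(x)\,\mathrm{poi}(l;z_r),\qquad\sum_r\sigma_k(r)\,\mathrm{poi}(l;z_r)=\mathbb I_{\{k=l\}}.\tag{A.4}$$

*The pair with an edge.* Put $w_u=\min(z_u,\beta e^{-a\tilde U})$. Let $\pi_1$ be the law of $(z_r,w_u)$, where $r$ and $u$ are independent and uniform on $\{0,\dots,L\}$. For small $c$, every $w_{u,k}:=w_ue^{af(k)}$ lies in $J$ and within $Ca$ of $z_u$. Define
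$$b_k=\frac1{L+1}\sum_r\mathrm{poi}(k;z_r),\qquad\Gamma_k(s)=\frac1{L+1}\sum_ue^{z_s-w_{u,k}}\varphi_s(w_{u,k}).$$
The first identity in (A.4) gives
$$\mathsf P_{\pi_1,a}(k,l)=b_k\sum_s\Gamma_k(s)\,\mathrm{poi}(l;z_s)\qquad(l\le L).\tag{A.5}$$
The function $x\mapsto e^{z_s-x}\varphi_s(x)$ equals $\mathbb I_{\{s=u\}}$ at $z_u$ and is $CL^2$-Lipschitz on $J$. Therefore
$$\Big|\Gamma_k(s)-\frac1{L+1}\Big|\le CaL^2.$$
By saturation, $\Gamma_k=\Gamma_K$ for $k\ge K$.

*The pair without an edge.* Give the point $(z_r,z_s)$ the mass
$$\tilde\pi(r,s)=\frac{\Gamma_K(s)}{L+1}+\sum_{k<K}b_k\,\sigma_k(r)\big(\Gamma_k(s)-\Gamma_K(s)\big).$$
This is at least $(L+1)^{-2}-CaL^{K+1}\rho_J^L$, which is positive for small $c$. The second identity in (A.4) and (A.5) give
$$\sum_{r,s}\tilde\pi(r,s)\,\mathrm{poi}(k;z_r)\,\mathrm{poi}(l;z_s)=\mathsf P_{\pi_1,a}(k,l)\qquad(k,l\le L).$$

Let $\pi_0$ be $\tilde\pi$ normalized to mass one. Then $\mathsf P_{\pi_0,0}$ and $\mathsf P_{\pi_1,a}$ are proportional on $\{0,\dots,L\}^2$, so one of them dominates the other there. Each gives the complement of this set mass at most $2\beta^{L+1}/(L+1)!$, which bounds their distance. ∎

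**Lemma A.3.** *Let $J$ be a compact interval in the interior of $I$. There are constants $G,a_0>0$, depending only on $I$, $J$ and $\tilde U$, with the following property. Let $\pi$ be finitely supported on $J^2$ and let $0\le a\le a_0$. Then any finite record of the pair process $(\pi,a)$ is a limit in total variation of records of saturated AR(1) networks in which:*

- *the recorded nodes are $i$ and $j$, their rates lie in $I$, and $a_{ij}=a$;*
- *all offsets and row $\ell_1$ norms are at most $2G$ in magnitude.*

*Proof.* Call the average of $f(X_{t,m})/\tilde U$ over a group of hidden nodes the *activity* of the group. If all members have log-rate $u$, then as the group grows its activity converges in probability to
$$F(u)=\mathbb Ef(\mathrm{Poisson}(e^u))/\tilde U.$$
The function $F$ is continuous and increases from $0$ to $1$. Its derivative is at most $e^u\,\mathbb P(\mathrm{Poisson}(e^u)<K)$, which decays at least exponentially in $|u|$. We first describe the network in the limit of infinite groups.

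*Recorded nodes.* Give $j$ and $i$ the log-rates
$$\log R_{\min}+Wv_j\qquad\text{and}\qquad\log R_{\min}+(W-a\tilde U)v_i+af(X_{t,j}),$$
where $v_j,v_i\in[0,1]$ are averages of activities. These rates always lie in $I$. We can choose $a_0>0$ and $\kappa\in(0,1/8)$ so that every $(\lambda,\eta)\in J^2$ corresponds to some $v_j,v_i\in[\kappa,1-\kappa]$.

*Gates.* Let activities in $[0,\kappa]$ encode the bit $0$, and activities in $[1-\kappa,1]$ the bit $1$. Take $G$ large. Then:

- A group with log-rate $G(\frac32-v-v')$ computes the NAND of the bits encoded by $v$ and $v'$.
- A group with log-rate $G(v-\frac12)$ copies the bit encoded by $v$. The map $v\mapsto F(G(v-\frac12))$ is a contraction of each coding interval. Repeated copying therefore brings the activity arbitrarily close to one of two fixed points, $v_-\le\kappa$ or $v_+\ge1-\kappa$.
- If $X$ is the count of a node with constant rate $\log2$, then a group with log-rate $G(f(X)-\frac12)$ encodes a fresh fair bit in each period.

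All offsets and row norms are at most $2G$ in magnitude.

*The circuit.* Any number in $[\kappa,1-\kappa]$ is arbitrarily close to an average of copies of $v_-$ and $v_+$. The probabilities in $\pi$ can be approximated by dyadic ones. Since NAND gates compute every Boolean function, a layered circuit can turn fair bits into a pair $(v_j,v_i)$ whose law is arbitrarily close to the required one.

Each layer takes one period, so the circuit produces an independent pair in every period. We delay $v_i$ by one more copying layer, and we start the network early enough to fill all layers.

For a fixed circuit and a fixed record length, the activities of finite groups converge in probability to these limits, by induction over the layers. The probability of each possible record is a bounded continuous function of the inputs $v_j,v_i$. So the laws of the records converge pointwise on a countable set, and hence in total variation. ∎

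**Completion of the proof.** Suppose that two pair processes have weights $0$ and $a$, and that their one-period laws are within total variation $1/(12n)$. The record of a pair is a function of $T+2$ i.i.d. vectors. For large $n$, the two laws of the record therefore have overlap (one minus total variation) at least
$$\Big(1-\frac1{12n}\Big)^{T+2}\ge e^{-T/(2n)}=M^{-1/2}.$$

Form $\lfloor M/2\rfloor$ independent pairs, and choose the type of each by a fair coin. Any leftover node has a constant rate. No procedure identifies all the types with probability greater than
$$\big(1-\tfrac12M^{-1/2}\big)^{\lfloor M/2\rfloor}\le e^{-1/(2\sqrt3)}<0.8.\tag{A.6}$$
An estimator with entrywise error below $|a|/2$ would identify them all. Hence $\varepsilon^*\ge|a|/2$ for any class that contains these processes or approximates them in total variation.

Now fix $J$ in the interior of $I$. Let $L\ge K$ be minimal with $2\beta^{L+1}/(L+1)!\le1/(12n)$. By Stirling's formula, $L=(1+o(1))\log n/\log\log n$. Lemmas A.2 and A.3 give
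$$\varepsilon^*(M,T)\ge\tfrac c2L^{-K-3}\rho_J^{-L}=\exp\Big\{-(\log\rho_J+o(1))\frac{\log n}{\log\log n}\Big\}.$$
Choosing $J$ with $\log\rho_J\le\log\rho+\gamma$ proves the second claim of the theorem. Letting $\gamma\to0$ proves the first. ∎

### A.5 Proof of Theorem 5.2

We use pair processes with $f(k)=k$. Let $u_0=\frac12\log(R_{\min}R_{\max})$ and $h=W/2$. Let $Z,Z'$ be independent standard normal variables, and let $\sigma>0$ be small. Consider two hypotheses:
$$b=0:\quad(u,y)=(u_0+\sigma Z,\ u_0-\sigma Z),\qquad a^{(0)}=0;$$
$$b=1:\quad(u,y)=(u_0+\sigma Z,\ u_0+\sigma Z'),\qquad a^{(1)}=-\sigma^2.$$

Let $D$ be the event $\{|u-u_0|\le h,\ |y-u_0|\le h\}$. Define $\pi_b$ as the law of $(e^u,e^y)$ after reweighting by $\exp(e^u)\,\mathbb I_D$ and normalizing. It is supported on $I^2$. The one-period law $\mathsf P_{\pi_b,a^{(b)}}$ is proportional to
$$\tilde{\mathsf P}_b(k,l)=\frac1{k!}\,\mathbb E_b\Big[\mathbb I_D\,e^{ku}\,\mathrm{poi}\big(l;e^{y+a^{(b)}k}\big)\Big].$$
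The total mass of $\tilde{\mathsf P}_b$ is at least $\mathbb P_b(D)\ge1/2$.

*Case 1: $k\le h/(2\sigma^2)$.* Tilting by $e^{ku}$ shifts $Z$ by $k\sigma$. After the tilt, $y+a^{(b)}k$ has the law $N(u_0-k\sigma^2,\sigma^2)$ under both hypotheses. The normalizing constant $\mathbb Ee^{ku}=e^{ku_0+k^2\sigma^2/2}$ is also the same, and it is at most $R_{\max}^k$. So the two expressions for $\tilde{\mathsf P}_b(k,l)$ would agree exactly without the indicator. The tilted probability of $D^c$ is at most $4e^{-h^2/(8\sigma^2)}$. Hence
$$\sum_l\big|\tilde{\mathsf P}_0(k,l)-\tilde{\mathsf P}_1(k,l)\big|\le8e^{-h^2/(8\sigma^2)}R_{\max}^k/k!.$$

*Case 2: $k>h/(2\sigma^2)$.* Here we use $\sum_l\tilde{\mathsf P}_b(k,l)\le R_{\max}^k/k!$. The sum of this bound over all such $k$ is at most $\exp\{eR_{\max}-h/(2\sigma^2)\}$.

Combining the cases and normalizing, the one-period laws are within total variation $Ce^{-c/\sigma^2}$. For $\sigma^2=c'/\log n$ with $c'$ small, this is at most $1/(12n)$ when $n$ is large. The argument leading to (A.6) gives $\varepsilon^*\ge\sigma^2/2$. ∎

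### A.6 Proof of Proposition 1

Consider the counts of all $N$ nodes up to the last time involved in $S$ or $Y$. Their joint probability is the product of the factors $\mathrm{poi}(X_{t,m};\lambda_{t,m})$.

Since $g_P(k)=0$ for $k<K$, only configurations in which every count in $S$ is at least $K$ contribute. In such a configuration, all rates equal those of the stimulated network and do not depend on the exact counts in $S$. Summing over these counts replaces the factor of each $(t,j)\in S$ by
$$\sum_kg_P(k)\,\mathrm{poi}(k;\lambda_{t,j})=1-P(\lambda_{t,j}).$$
The sums converge absolutely, because $g_P$ is a polynomial and $\lambda_{t,j}\in I$. The remaining factors form the law of the stimulated network. Hence
$$\mathbb E\Big[Y\prod_Sg_P(X_{t,j})\Big]=\mathbb E^S\Big[Y\prod_S\big(1-P(\lambda_{t,j})\big)\Big],$$
which gives the bound. The required polynomials are those in (A.3). ∎

### A.7 Extension to smooth saturation functions

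Exact clipping is not essential. Suppose that $f$ is known and has the form
$$f(k)=\tilde U-u(k),\qquad u(k)=\int_{[0,1)}x^k\,d\omega(x),\tag{A.7}$$
where $\omega$ is a positive measure of mass $\tilde U$. This includes $\tilde U(1-e^{-k/\tilde U})$, for which $\omega$ is a point mass. It also includes $\tilde Uk/(\tilde U+k)$, for which $d\omega=\tilde U^2x^{\tilde U-1}dx$.

**Proposition 2.** *Let the data follow (2.1) with $f$ as in (A.7), and let $n=T/\log(M/\delta)$. There is an estimator such that, for all large $n$, with probability at least $1-\delta$,*
$$\max_{i,j\le M}|\hat a_{ij}-a_{ij}|\le\exp\{-c\log n/\log\log n\}.$$
*Here $c>0$ depends only on $I$ and $f$.*

*Proof.* Use $\ell=1$ and the default pilot, and let $L=\lfloor\log n/(4\log\log n)\rfloor$. For a positive measure $\zeta$ on $I$, write $\zeta_k=\int\lambda^kd\zeta$. Call $(a,\zeta)$ *feasible* if $|a|\tilde U\le W$, $\zeta_0\in[c_0,R_{\max}]$, and
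$$|\hat\xi_k-e^{-au(k)}\zeta_k|\le\epsilon_k\qquad\text{for }k\le2L.$$
Let $\hat a_{ij}$ be the smallest first coordinate of a feasible pair, or $0$ if there is none.

As in Lemma 4.1, $y_t(k)=\eta_te^{-a_{ij}u(k)}$ for some $\eta_t$. Since $y_t(k)\in I$ and $u(k)\to0$, we have $\eta_t\in I$ and $|a_{ij}|\tilde U\le W$. Let $\zeta^*$ put mass $T^{-1}\eta_te^{-\lambda_{t,j}}$ at each $\lambda_{t,j}$. On the event of Lemma A.1, the pair $(a_{ij},\zeta^*)$ is feasible.

It remains to compare two feasible pairs $(a,\zeta)$ and $(a',\zeta')$, labeled so that $\Delta=a'-a\ge0$. Feasibility gives
$$|\zeta_k'-e^{\Delta u(k)}\zeta_k|\le2e^W\epsilon_k.$$
Let $Q=\mathsf T_L^2=\sum_kq_kx^k$, where $\mathsf T_L$ is the Chebyshev polynomial of $I$. We have $\sum_k|q_k|\le C^L$ and $(2L)!\le n^{1/2}$, so $\sum_k|q_k|\epsilon_k\to0$. Also $\zeta'[Q]\le R_{\max}$. Expanding $e^{\Delta u(k)}$, we obtain
$$C\ \ge\ \sum_kq_ke^{\Delta u(k)}\zeta_k=\sum_{r\ge0}\frac{\Delta^r}{r!}\iint Q(x_1\cdots x_r\lambda)\,d\omega^{\otimes r}(x)\,d\zeta(\lambda).$$
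Every term on the right is nonnegative.

Choose $x_0<1$ with $\omega([0,x_0])>0$, and a fixed $r\ge1$ with $x_0^rR_{\max}\le R_{\min}/2$. By Theorem A.4, there is a constant $\rho_1>1$ such that $Q\ge\rho_1^{2L}/4$ on $[0,R_{\min}/2]$. Keeping only the $r$th term gives $\Delta^r\rho_1^{2L}\le C'$, where $C'$ depends only on $I$ and $f$. This proves the claim. ∎

### A.8 Supplemental Theorems

**Theorem A.4 (Chebyshev and Markov; see [15]).** *Let $J=[\alpha,\beta]$ with $0<\alpha<\beta$. Let $\mathsf T_L$ be the Chebyshev polynomial of the first kind of degree $L$, composed with the affine map from $J$ onto $[-1,1]$.*

*(a) All $L$ zeros of $\mathsf T_L$ lie in $J$, and $|\mathsf T_L|\le1$ on $J$.*

*(b) For $x<\alpha$, $|\mathsf T_L(x)|$ is decreasing in $x$ and lies between $\frac12\rho_{J-x}^L$ and $\rho_{J-x}^L$, where $J-x=[\alpha-x,\beta-x]$.*

*(c) If $P$ has degree at most $L$ and $|P|\le1$ on $J$, then $|P(0)|\le|\mathsf T_L(0)|$, and $|P'|\le2L^2/(\beta-\alpha)$ on $J$.*
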